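# Learning with Complex Losses and Constraints at Finite Lifetime Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent algorithms for complex losses and constraints improve a classifier as data accumulate, but each update may change many predictions. A churn constraint limits one update. We show that the *total* churn of infinitely many updates can be kept finite, with no loss in the rate of convergence. The result covers multiclass problems with convex or fractional-convex losses and convex constraints on the confusion matrix. Given class probability estimates with error bounds $\varepsilon_t\to0$, our $t$-th classifier has regret and constraint violation $O(\varepsilon_t)$. If an optimal classifier is within churn $\rho$ of the initial one, the lifetime churn is $O(\rho\log(e/\rho))$. The constant depends only on the size of the confusion matrix, and not on the horizon, the population or the model class. The dependence on $\rho$ is optimal. The proof eliminates dual variables one at a time using the Borell–Brascamp–Lieb inequality.

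## 1 INTRODUCTION

A classifier in production is expected to meet three kinds of requirements:

- **A complex loss**, such as the F-measure or the Q-mean, should approach its optimum as data accumulate.
- **Constraints** on coverage, fairness or quantification error should hold at every launch.
- **Churn**, the fraction of predictions changed by a launch, should be small.

Narasimhan [16] expresses all three through confusion matrices and gives consistent algorithms that post-process a class probability estimate. Consistency, however, concerns an infinite sequence of classifiers, while a churn constraint concerns one pair. Even if we relaunch only when the estimation error halves, reaching error $\varepsilon$ takes about $\log_2(1/\varepsilon)$ launches, and each may spend the whole churn budget. Must an improving classifier keep reversing its decisions?

For the 0-1 loss, the natural remedy is to change a prediction only when the evidence against it is strong. Constraints defeat this remedy because they couple individuals. New evidence about one person can force compensating changes for many others, and later evidence can undo the compensation.

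We show that a finite total nevertheless suffices. Consider $n$ classes and a confusion matrix with $d$ entries. Our algorithm competes with the best feasible classifier within churn $\rho$ of the initial one. Its regret and constraint violation are proportional to the current estimation error, and its lifetime churn is at most

$$c^{\,d}\,\rho\log(en/\rho)$$

for an absolute constant $c$. With $\rho=1$ the benchmark is the constrained Bayes optimum. Thus one can converge to that optimum while changing a random individual's label a bounded expected number of times. We also prove that the factor $\rho\log(1/\rho)$ is necessary, and that some growth with $d$ is unavoidable.

The result is information-theoretic. We assume access to the unlabeled population, the constant $c$ is very large, and we do not bound the running time.

**Related Work.** Consistent methods for complex losses and constraints appear in [16, 17], and a related reduction for fair classification appears in [1]. Churn has been controlled by anchoring [15], by constraints [12, 10, 16] and by distillation [13]. These methods address the difference between two models. We know of no previous bound on cumulative churn for this family of problems that is independent of the horizon.

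Our problem is a form of nested convex body chasing [11, 4, 2, 8, 18, 9]. The bounds there grow with the ambient dimension, which for us is proportional to the population size and may be infinite. The dimension-free results of [3] need well-conditioned costs or low-dimensional requests, and we have neither. Chasing in the space of confusion matrices does not suffice either. Nearby matrices can require distant classifiers, and the map from classifiers to matrices changes with every estimate.

We borrow recursion on the dimension from [4], and averaging over dual vectors from Steiner point methods [8, 18]. Our invariant is a variant of the delta-convex maps of [19]. The main new step is to show that it survives the elimination of a dual variable.

## 2 PRELIMINARIES

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\Delta_n$ for the probability simplex. Matrix norms are entrywise.

An instance $X$ has a known distribution $\mu$, for example the uniform distribution on a user base. It comes with a label $Y\in[n]$ and a protected attribute $A\in[M]$, which need not be determined by $X$. Let $\eta(x)\in\Delta_{nM}$ be the unknown conditional law of $(Y,A)$. The confusion matrix of a randomized classifier $h:\mathcal X\to\Delta_n$ is

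$$C[h]=\mathbf E\big[\eta(X)h(X)^\top\big]\in\Delta_d,\qquad d=Mn^2 .$$

**Churn.** Let $\|h-h'\|=\mathbf E\|h(X)-h'(X)\|_1$ and $\mathrm{churn}(h,h')=\frac12\|h-h'\|$. If one of the classifiers is deterministic, this is the churn rate of [16]. Starting from a deterministic classifier $h_0$, the **lifetime churn** of $h_1,h_2,\dots$ is $\sum_{t\ge1}\mathrm{churn}(h_{t-1},h_t)$.

This quantity controls actual label changes. The rounding of [14] uses one random seed to sample from every $p\in\Delta_n$, so that the samples for $p$ and $p'$ differ with probability at most $\|p-p'\|_1$. If each individual keeps one seed, the expected number of changes to a random individual's label is at most twice the lifetime churn.

**The learning problem.** Fix $\rho\in(0,1]$ and let $\mathcal H_\rho=\{h:\mathrm{churn}(h,h_0)\le\rho\}$. We consider

$$L^*=\min_{h\in\mathcal H_\rho}\psi(C[h])\quad\text{s.t.}\quad\phi_k(C[h])\le0,\ \ \forall k\in[K],\tag{OP}$$

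and assume that the minimum is attained. The functions $\psi,\phi_k:\Delta_d\to\mathbb R$ are $G$-Lipschitz in $\ell_1$ and have convex sublevel sets. This includes convex and fractional-convex functions. As in [16], class and group priors appearing in their formulas are treated as constants.

We also assume that, for a known $B\ge0$,

$$\Psi(C[h])\ge L^*\quad\forall h\in\mathcal H_\rho,\qquad\text{where }\Psi=\psi+B\max_k(\phi_k)_+ .\tag{1}$$

For convex problems, (1) holds when there are optimal Lagrange multipliers with sum at most $B$. It is thus the counterpart of the bounded-multiplier assumption in [16]. For $\psi=\psi_1/\psi_2\ge0$, with $\psi_1$ convex and $\psi_2\ge b>0$ concave, use multipliers for $\psi_1-L^*\psi_2$ and divide by $b$.

**Estimates.** At launch $t$ we receive an arbitrary estimate $\widehat\eta_t:\mathcal X\to\Delta_{nM}$ and a number $\varepsilon_t\in(0,2]$ with

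$$\mathbf E\|\widehat\eta_t(X)-\eta(X)\|_1\le\varepsilon_t,\qquad\varepsilon_{t+1}\le\varepsilon_t/2 .$$

The second condition just means that we wait for the error bound to halve before relaunching. Let $\widehat C_t[h]=\mathbf E[\widehat\eta_t(X)h(X)^\top]$. Then $\|\widehat C_t[h]-C[h]\|_1\le\varepsilon_t$ for all $h$.

## 3 ALGORITHMS

We first reduce (OP) to a problem about a decreasing sequence of convex functions on $\mathbb R^d$. We then solve that problem by recursion on $d$.

### 3.1 From Classifiers to Dual Potentials

At launch $t$, compute a loss level and a convex target set:

$$\ell_t=\min_{r\le t}\Big\{\inf_{h\in\mathcal H_\rho}\Psi(\widehat C_r[h])+(1+B)G\varepsilon_r\Big\},$$

$$\mathcal K_t=\{C\in\Delta_d:\psi(C)\le\ell_t,\ \phi_k(C)\le0\ \forall k\}.\tag{2}$$

Let $R=\rho\log(en/\rho)$ and $p(x)=(1-\rho)h_0(x)+\frac\rho n\mathbf 1$. For a reward matrix $y\in\mathbb R^{nM\times n}=\mathbb R^d$ with columns $y_{\cdot j}$, define

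$$h^y_{t,j}(x)\ \propto\ p_j(x)e^{\langle\widehat\eta_t(x),y_{\cdot j}\rangle},\qquad\Omega_t(y)=\mathbf E\log\sum_jp_j(X)e^{\langle\widehat\eta_t(X),y_{\cdot j}\rangle}.$$

Here $h_t^y$ is a softened cost-sensitive plug-in classifier, and $\nabla\Omega_t(y)=\widehat C_t[h_t^y]$.

Let $\mathcal K_t^+\subset\mathbb R^d$ be the set of points within $\ell_1$ distance $4\varepsilon_t$ of $\mathcal K_t$. Fix a mean-zero random vector $\zeta$ with a smooth density and $\|\zeta\|_\infty\le R$. Put

$$\sigma_t(y)=\mathbf E_\zeta\max_{C\in\mathcal K_t^+}\langle\zeta-y,C\rangle,\qquad g_t=\Omega_t+\sigma_t+3R,\qquad f_t(y)=\tfrac18(h_t^y-h_0).\tag{3}$$

Call a probability measure $\nu$ on $\mathbb R^d$ *balanced* if $\int\nabla g_t\,d\nu=0$. Since $-\nabla\sigma_t\in\mathcal K_t^+$, a balanced measure gives a mixture $\int h_t^y\,d\nu(y)$ whose estimated confusion matrix lies in $\mathcal K_t^+$.

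---
**Algorithm 1** RELAUNCH

For $t=1,2,\dots$:

1. Receive $(\widehat\eta_t,\varepsilon_t)$. Form $\mathcal K_t$ by (2) and $(g_t,f_t)$ by (3).
2. Pass $(g_t,f_t)$ to BALANCE and receive $\nu_t$.
3. Launch $h_t=\int h_t^y\,d\nu_t(y)$.

---

The point mass at a minimizer of $g_t$ is balanced, and it gives an entropy-regularized solution. But regularization paths can have infinite length even in the plane [5], so we use more general measures.

### 3.2 Balancing a Sequence of Potentials

The recursion maintains the following property.

**Definition 1 (Admissibility).** Let $V$ be a Euclidean space and $E$ a Banach space. A sequence of maps $g_t:V\to(0,\infty)$ and $f_t:V\to E$ is *admissible* if, for all $t$ and all $s\in E^*$ with $\|s\|\le1$:

- **(A1)** $\|f_t\|\le g_t/2$.
- **(A2)** $g_t^2/(g_t+\langle s,f_t\rangle)$ is convex.
- **(A3)** $\|f_t-f_{t+1}\|\le2(g_t-g_{t+1})$.
- **(A4)** $g_t$ and $\langle s,f_t\rangle$ are $C^2$, with first and second derivatives of norm at most $b_tg_t$. Also $g_t(y)\ge(1+|y|)/b_t$. Here $b_t<\infty$ is independent of $s$ and $y$.

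The constants $b_t$ enter no bound. Taking $s=0$ shows that $g_t$ is convex, and (A3) shows that it decreases in $t$. Condition (A2) will imply that $f_t$ is nearly affine wherever $g_t$ is nearly constant.

Fix $q=600$, $\Lambda=2000\cdot3^q$ and $\kappa=1/(10\Lambda)$. Let $y_t$ minimize $g_t$, and put $\gamma_t=g_t(y_t)$ and $a_t=f_t(y_t)$. Define the *scale*

$$\lambda_t=\max\Big\{\tfrac1\Lambda\|f_t(y)-a_t\|\ :\ \|f_t(y)-a_t\|\ge\Lambda\big(g_t(y)-\gamma_t\big)\Big\},\tag{4}$$

and let $y_t'$ attain the maximum. The scale measures the largest movement of $f_t$ that is not paid for by an increase in $g_t$.

The algorithm runs in phases. In a phase that starts at time $r$ with $\lambda_r>0$, it integrates out the direction $v=y_r'-y_r$. Give $E\oplus\mathbb R$ the maximum norm and set

$$w_t=2+\frac{g_t-\gamma_r}{\lambda_r},\qquad e_t=\Big(\frac{f_t-a_r}{\lambda_r},\,1\Big).$$

For $\bar y\in v^\perp$, let

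$$P_t(\bar y)=\int_{\mathbb R}w_t^{-q}\,d\tau,\qquad U_t(\bar y)=\kappa\int_{\mathbb R}e_t\,w_t^{-q-1}\,d\tau,\qquad(\bar g_t,\bar f_t)=\Big(\frac1{P_t},\frac{U_t}{P_t^2}\Big),\tag{5}$$

where the integrands are evaluated at $\bar y+\tau v$.

---
**Algorithm 2** BALANCE on a space $V$

If $\dim V=0$, always output the point mass. Otherwise, on receiving $(g_t,f_t)$:

1. Let $r$ be the start of the current phase. Begin a new phase, setting $r=t$, if this is the first input, or $\lambda_r=0$, or $\gamma_r-\gamma_t>\lambda_r$, or $\lambda_t>2\lambda_r$.
2. If $\lambda_r=0$, output the point mass at $y_t$ and skip the remaining steps.
3. If $t=r$, start a fresh copy of BALANCE on $v^\perp$.
4. Pass $(\bar g_t,\bar f_t)$ to this copy and receive $\bar\nu_t$.
5. On points $\bar y+\tau v$, define the measure
$$d\omega_t=P_t(\bar y)^{-2}\,w_t(\bar y+\tau v)^{-q-1}\,d\tau\,d\bar\nu_t(\bar y).$$
Output $\nu_t=\omega_t/\omega_t(V)$.

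---

## 4 CONSISTENCY AND CHURN GUARANTEES

We state the guarantee for the inner routine first. All proofs are in the appendix.

**Theorem 1 (Movement Bound for BALANCE).** *There is an absolute constant $c_0$ with the following property. On any admissible sequence in dimension $d$, BALANCE outputs probability measures satisfying*

$$\int\nabla g_t\,d\nu_t=0,\qquad\int g_t\,d\nu_t\le2\gamma_t .$$

*Moreover, the points $z_t=\int f_t\,d\nu_t$ satisfy $\sum_t\|z_{t+1}-z_t\|\le2c_0^{\,d}\gamma_1$.*

The next result does not depend on how the targets were chosen. It therefore also covers requirements that are tightened over time.

**Theorem 2 (Nested Targets).** *Run RELAUNCH with any closed convex sets $\Delta_d\supseteq\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$, revealed online. Suppose each contains $C[h]$ for some $h\in\mathcal H_\rho$. Then $C[h_t]$ is within $\ell_1$ distance $5\varepsilon_t$ of $\mathcal K_t$ for every $t$. The lifetime churn is at most $c^{\,d}\rho\log(en/\rho)$, where $c$ is an absolute constant.*

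**Theorem 3 (Regret and Lifetime Churn of RELAUNCH).** *Under the assumptions of Section 2, every launch satisfies*

$$\psi(C[h_t])\le L^*+(7+2B)G\varepsilon_t,\qquad\phi_k(C[h_t])\le5G\varepsilon_t\quad\forall k\in[K],$$

*and*

$$\sum_{t=1}^\infty\mathrm{churn}(h_{t-1},h_t)\ \le\ c^{\,d}\rho\log(en/\rho).$$

**Consistency.** Suppose that, with probability $1-\delta$, an estimator has error at most $\varepsilon(m)\downarrow0$ at all sample sizes $m$. Relaunch whenever this bound has halved. On the same event, the deployed classifier has regret and violation $O(\varepsilon(m))$ at every $m$. This matches the linear dependence on the estimation error in [16]. In addition, almost every individual's label changes only finitely often. The churn bound is the same for logistic regression, a nonparametric estimator or a sequence of ever larger networks.

## 5 LOWER BOUNDS

For $\Gamma\ge1$, call an online procedure *$\Gamma$-accurate* if its regret and violations are always at most $\Gamma\varepsilon_t$. The procedure may be randomized and may output arbitrary classifiers.

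**Theorem 4 (Lower Bounds on Lifetime Churn).** *Fix $\Gamma\ge1$.*

*(a) For every $\rho\le1/2$, there is a binary problem with a linear loss and one coverage constraint on which every $\Gamma$-accurate procedure has worst-case expected lifetime churn at least $\frac\rho3\lfloor\log_2(1/\rho)\rfloor$.*

*(b) For every $M$, there is a binary problem with $M$ groups, linear constraints and $\rho=1$ on which this churn is at least $\sqrt M/6$.*

For confusion matrices of bounded size, the optimal lifetime churn is therefore $\Theta(\rho\log(1/\rho))$ as $\rho\to0$. A learner who knew $\eta$ would pay at most $\rho$, in a single launch.

Known error bounds are also needed. Suppose a procedure is consistent for the 0-1 loss whenever its estimates converge. Give it the constant estimate $\frac12+\frac14$ until it labels 90% of the population positive. Then give it $\frac12-\frac18$ until it labels 90% negative, and continue in this way. The estimates converge to $\frac12$, but the churn is infinite.

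## 6 CONCLUSION

A classifier can converge to the optimum of a complex constrained problem, at the rate of its probability estimates, with finite lifetime churn. The dependence on the size of the confusion matrix remains open between $\sqrt d$ and $c^d$. It would also be useful to have an efficient implementation, and one that uses only samples from the unlabeled population.

## References

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. In *ICML*, 2018.

[2] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. In *SODA*, 2019.

[3] C. J. Argue, A. Gupta, and G. Guruganesh. Dimension-free bounds for chasing convex functions. In *COLT*, 2020.

[4] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, and S. W. Umboh. Nested convex bodies are chaseable. In *SODA*, 2018.

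[5] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 2022.

[6] C. Borell. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, 6:111–136, 1975.

[7] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22:366–389, 1976.

[8] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

[9] Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.

[10] A. Cotter, H. Jiang, M. Gupta, S. Wang, T. Narayan, S. You, and K. Sridharan. Optimization with non-differentiable constraints with applications to fairness, recall, churn, and other goals. *JMLR*, 2019.

[11] J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 9:293–321, 1993.

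[12] G. Goh, A. Cotter, M. Gupta, and M. P. Friedlander. Satisfying real-world goals with dataset constraints. In *NIPS*, 2016.

[13] H. Jiang, H. Narasimhan, D. Bahri, A. Cotter, and A. Rostamizadeh. Churn reduction via distillation. In *ICLR*, 2022.

[14] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 49(5):616–639, 2002.

[15] M. Milani Fard, Q. Cormier, K. Canini, and M. Gupta. Launch and iterate: Reducing prediction churn. In *NIPS*, 2016.

[16] H. Narasimhan. Learning with complex loss functions and constraints. In *AISTATS*, 2018.

[17] H. Narasimhan, H. G. Ramaswamy, S. K. Tavker, D. Khurana, P. Netrapalli, and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. *JMLR*, 2024.

[18] M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.

[19] L. Veselý and L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Mathematicae*, 289, 1989.

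## A PROOFS

We use one special case of the Borell–Brascamp–Lieb inequality [6, 7]: integrating one variable out of a $(-\frac12)$-concave function gives a $(-1)$-concave function.

**Fact (BBL).** *Let $T:\mathbb R^{d-1}\times\mathbb R\to(0,\infty)$ be convex, with $\int T(\bar y,\tau)^{-2}d\tau<\infty$ for all $\bar y$. Then $\bar y\mapsto\big(\int T(\bar y,\tau)^{-2}d\tau\big)^{-1}$ is convex.*

### A.1 Scales

**Lemma 1.** *The maximum in (4) is attained, and $\lambda_t\le2\gamma_t/\Lambda$. For all $y$ and all $r\le t$,*

$$\|f_t(y)-a_t\|\le\Lambda\big(\lambda_t+g_t(y)-\gamma_t\big),\tag{6}$$

$$\|a_t-a_r\|\le\Lambda(\lambda_t+\gamma_r-\gamma_t).\tag{7}$$

*Proof.* By (A1), $\|f_t(y)-a_t\|\le\gamma_t+(g_t(y)-\gamma_t)/2$. On the set in (4), this gives $\|f_t(y)-a_t\|\le2\gamma_t$ and $g_t(y)-\gamma_t\le2\gamma_t/\Lambda$. The set contains $y_t$ and is compact by (A4). This proves the first two claims.

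Inequality (6) holds on that set by the definition of $\lambda_t$, and outside it by the definition of the set. Finally, (6) and the telescoped form of (A3) give

$$\|a_t-a_r\|\le\|a_t-f_t(y_r)\|+\|f_t(y_r)-f_r(y_r)\|\le\Lambda\big(\lambda_t+g_t(y_r)-\gamma_t\big)+2\big(\gamma_r-g_t(y_r)\big).$$

Since $g_t(y_r)\le\gamma_r$ and $\Lambda\ge2$, this implies (7). ∎

### A.2 One Phase

Fix a phase starting at $r$ with $\lambda_r>0$. Dividing all $g_t$ and $f_t$ by $\lambda_r$ preserves admissibility and leaves $w_t$ and $e_t$ unchanged. We may therefore assume $\lambda_r=1$.

Then $\gamma_r\ge\Lambda/2$. For $t$ in the phase, $\gamma_t\ge\gamma_r-1$ and $\lambda_t\le2$. Consequently $w_t\ge1+g_t-\gamma_t$, and (6) and (7) give $\|f_t-a_r\|\le\Lambda(5+g_t-\gamma_t)$. Hence

$$1\le w_t\le g_t,\qquad\|e_t\|\le5\Lambda w_t .\tag{8}$$

The sublevel sets of $g_t$ may grow enormously during a phase. The next lemma shows that they stay short in the direction $v$.

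**Lemma 2.** *For every $t$ in the phase and every $\bar y$, we have $\int w_t(\bar y+\tau v)^{1-q}d\tau\le250$. Also $\min\bar g_r\le3^q$.*

*Proof.* By (4), $g_r(y_r')\le\gamma_r+1$. The convex set $S=\{w_t\le3\}$ therefore contains the segment from $y_r$ to $y_r'$. For $t=r$, this gives $P_r\ge3^{-q}$ on the line through that segment, which proves the second claim.

Choose a unit functional $s$ with $\langle s,f_r(y_r')-a_r\rangle=\Lambda$, and let $F=\langle s,f_t\rangle$. Between times $r$ and $t$, the potential falls by at most 1 at $y_r$ and by at most 2 at $y_r'$. By (A3),

$$F(y_r')-F(y_r)\ge\Lambda-6\ge\Lambda/2 .\tag{9}$$

On $S$, the oscillation of $g_t$ is at most 2, and by (8) that of $F$ is at most $30\Lambda$. For $|\theta|\le1$, condition (A2) says that

$$\frac{g_t^2}{g_t+\theta F}=g_t-\theta F+\theta^2\frac{F^2}{g_t+\theta F}$$

is convex. On the convex region $|F|\le g/2$, the partial derivatives of $F^2/(g+\theta F)$ in $F$ and $g$ are bounded in absolute value by 3 and 1. Its oscillation on $S$ is therefore at most $92\Lambda$.

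Take $\theta=\pm\Lambda^{-1/2}$. On $S$, each of $F$ and $-F$ is then a convex function plus a function of oscillation at most $94\sqrt\Lambda$. So for $y,z\in S$ and $\alpha\in[0,1]$,

$$\big|F(\alpha y+(1-\alpha)z)-\alpha F(y)-(1-\alpha)F(z)\big|\le94\sqrt\Lambda .\tag{10}$$

Suppose that $z$ and $z+Lv$ lie in $S$, with $L\ge1$. For $\alpha=L/(L+1)$,

$$\alpha y_r'+(1-\alpha)z=\alpha y_r+(1-\alpha)(z+Lv).$$

Apply (10) to both representations and use (9). This gives

$$\frac\Lambda4\le\frac{30\Lambda}{L+1}+188\sqrt\Lambda .$$

Since $188\sqrt\Lambda\le\Lambda/8$, we obtain $L\le240$.

For $H\ge1$, contraction by the factor $1/H$ towards $y_r$ maps $\{w_t\le H\}$ into $S$, because $w_t(y_r)\le2$. Thus $\{\tau:w_t(\bar y+\tau v)\le H\}$ has length at most $240H$. As $w_t\ge1$,

$$\int w_t^{1-q}d\tau\le\int_1^\infty(q-1)H^{-q}\cdot240H\,dH\le250 .\qquad∎$$

**Lemma 3.** *During the phase, $(\bar g_t,\bar f_t)$ is an admissible sequence on $v^\perp$.*

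*Proof.* Fix a functional $s$ on $E\oplus\mathbb R$ with $\|s\|\le1$. Write $e=\langle s,e_t\rangle$ and $\Phi=\kappa e/w$, dropping the index $t$. By (8), $|\Phi|\le\frac12$. Also $e=F+\text{const}$, where $F=\langle s_1,f_t\rangle$ and $\|s_1\|\le1$. By (5),

$$P+\langle s,U\rangle=\int w^{-q}(1+\Phi)\,d\tau,\qquad\frac{\bar g^2}{\bar g+\langle s,\bar f\rangle}=\frac1{P+\langle s,U\rangle}.\tag{11}$$

**(A1).** Since $|\Phi|\le\frac12$, we have $\|U\|\le P/2$. This is the same as $\|\bar f\|\le\bar g/2$.

**(A2).** By (11) and BBL, it suffices to show that $T=w^p(1+\Phi)^{-1/2}$ is convex, where $p=q/2=300$. Let primes denote derivatives along an arbitrary line. With $\chi=F/g$, direct differentiation gives

$$\Big(\frac{g^2}{g+\theta F}\Big)''=\frac{(1+2\theta\chi)g''-\theta F''}{(1+\theta\chi)^2}+\frac{2\theta^2(F'-\chi g')^2}{g(1+\theta\chi)^3}.\tag{12}$$

This is nonnegative for all $|\theta|\le1$. Using both signs of $\theta$, together with $|\chi|\le\frac12$ and $g\ge w$, we get

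$$\theta|e''|\le2w''+\theta^2\,\frac{8e'^2+2w'^2}{w}\qquad(0<\theta\le1).\tag{13}$$

Put $\alpha=w''/w\ge0$, $\xi=w'/w$ and $\beta=\Phi'/(1+\Phi)$. Then $\kappa e'/w=(1+\Phi)\beta+\Phi\xi$, whose square is at most $\frac92\beta^2+\frac12\xi^2$. Taking $\theta=\kappa/144$ in (13) yields

$$\kappa|e''|/w\le288\alpha+\tfrac14\beta^2+\xi^2 .$$

Differentiating $\kappa e=\Phi w$ twice gives $\Phi''=\kappa e''/w-2\Phi'\xi-\Phi\alpha$. Substituting this into $T''/T=(\log T)''+((\log T)')^2$ gives

$$\frac{T''}T=p\alpha+p(p-1)\xi^2-(p-1)\xi\beta+\tfrac34\beta^2-\frac{\kappa e''/w-\Phi\alpha}{2(1+\Phi)} .$$

Now use $(p-1)|\xi\beta|\le\frac12(p-1)^2\xi^2+\frac12\beta^2$ and $2(1+\Phi)\ge1$. We find

$$\frac{T''}T\ge(p-289)\alpha+\Big(\frac{p^2-1}2-1\Big)\xi^2\ge0 .$$

**(A3).** Fix a point of $V$ and interpolate $(w,e)$ linearly between times $t$ and $t+1$. The inequality $|\kappa e|\le w/2$ holds throughout. If $w$ falls by $\delta\ge0$, then $e$ changes by at most $2\delta$. The derivative of $w^{-q}+\kappa ew^{-q-1}$ along the interpolation is therefore at least

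$$\delta\,w^{-q-1}\Big(q-\frac{q+1}2-2\kappa\Big)\ge0 .$$

So $P+\langle s,U\rangle$ is nondecreasing in $t$ for every $s$. Equivalently, $\|U_{t+1}-U_t\|\le P_{t+1}-P_t$. Hence

$$\|\bar f_{t+1}-\bar f_t\|\le\bar g_{t+1}^2\Big(\frac1{\bar g_{t+1}}-\frac1{\bar g_t}\Big)+\frac{\bar g_t^2-\bar g_{t+1}^2}{2\bar g_t}\le2(\bar g_t-\bar g_{t+1}).$$

**(A4).** Constants in this paragraph may depend on $t$. Since $w\ge1$ and $g-w$ is constant, $g=O(w)$. The first two derivatives of both integrands in (5), after applying $s$ to the second, are thus $O(w^{-q})$ uniformly in $s$. As $w$ grows at least linearly, we may differentiate under the integral.

It follows that $P$ and $\langle s,U\rangle$ are $C^2$ with derivatives $O(P)$. So $\bar g$ and $\langle s,\bar f\rangle$ have derivatives $O(\bar g)$. Finally, $P(\bar y)=O((1+|\bar y|)^{1-q})$, which gives the growth condition. ∎

### A.3 Proof of Theorem 1

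We use induction on $d$. For $d=0$, the movement bound follows by summing (A3), and the other claims are trivial. Let $d\ge1$ and write $J=2c_0^{\,d-1}$. Below, $O(\cdot)$ hides absolute constants that do not depend on $c_0$.

**Within a phase.** If $\lambda_r=0$, the phase has one step, $z_r=a_r$, and the first two claims are immediate. Otherwise normalize $\lambda_r=1$. By Lemma 3, the induction hypothesis applies to the measures $\bar\nu_t$.

By Cauchy–Schwarz, $P_t^2\le\int w_t^{-q-1}d\tau\cdot\int w_t^{1-q}d\tau$. Lemma 2 then gives $\omega_t(V)\ge1/250$. Moreover,

$$\omega_t(V)\le\int w_t\,d\omega_t=\int\bar g_t\,d\bar\nu_t\le2\min\bar g_t\le2\cdot3^q .$$

So $\nu_t$ is well defined, and $\int w_t\,d\nu_t\le500\cdot3^q=\Lambda/4$. Since $\gamma_t\ge\gamma_r-1\ge\Lambda/4$,

$$\int g_t\,d\nu_t\le\gamma_r-2+\Lambda/4\le2\gamma_t .$$

In particular, $f_t$ and $\nabla g_t$ are integrable. By (8), we also have $\|z_t-a_r\|\le2\Lambda^2$.

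Next we check balance. On each line, $\int w_t^{-q-1}\partial_vw_t\,d\tau=0$, because $w_t\to\infty$ at both ends. For directions in $v^\perp$, we have $\nabla\bar g_t=qP_t^{-2}\int w_t^{-q-1}\nabla w_t\,d\tau$, which has mean zero under $\bar\nu_t$. Together these give $\int\nabla g_t\,d\nu_t=0$.

For the movement, let $\bar z_t=\int\bar f_t\,d\bar\nu_t$ and $u_t=\kappa\,\omega_t(V)\ge\kappa/250$. By (5), $\bar z_t=\big(u_t(z_t-a_r),\,u_t\big)$. We have the identity

$$u_{t+1}(z_{t+1}-z_t)=\big[u_{t+1}(z_{t+1}-a_r)-u_t(z_t-a_r)\big]-(u_{t+1}-u_t)(z_t-a_r).$$

It shows that $\|z_{t+1}-z_t\|=O(\|\bar z_{t+1}-\bar z_t\|)$. By induction and Lemma 2, the total movement of $\bar z_t$ is at most $3^qJ$.

Undoing the normalization, the movement of $z_t$ within the phase is $O(J\lambda_r)$, and $\|z_t-a_r\|=O(\lambda_r)$ throughout.

**Across phases.** Let $r_1<\dots<r_I$ be the starts of the first $I$ phases, and put $\delta_i=\gamma_{r_i}-\gamma_{r_{i+1}}$. Then $\sum_i\delta_i\le\gamma_1$. Whichever rule ends phase $i$,

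$$\lambda_{r_i}\le\delta_i+\tfrac12\lambda_{r_{i+1}} .$$

Summing over $i<I$ and using $\lambda_{r_I}\le\gamma_1$ gives $\sum_{i\le I}\lambda_{r_i}\le4\gamma_1$.

By (7), the step from phase $i$ to phase $i+1$ moves $z_t$ by $O(\lambda_{r_i}+\lambda_{r_{i+1}}+\delta_i)$. The total movement is therefore $O(J\gamma_1)$, uniformly in $I$. Taking $c_0$ to be the implied absolute constant completes the induction. ∎

### A.4 Proof of Theorem 2

We check that (3) is admissible with $E=L^1(\mu;\mathbb R^n)$.

**(A1) and (A4).** Choose $h\in\mathcal H_\rho$ with $C[h]\in\mathcal K_t$. By Jensen's inequality,

$$\sigma_t(y)\ge-\langle y,C[h]\rangle+4\varepsilon_t\|y\|_\infty\ge-\langle y,\widehat C_t[h]\rangle+3\varepsilon_t\|y\|_\infty .$$

By the definition of $h_t^y$,

$$\Omega_t(y)-\langle y,\widehat C_t[h]\rangle=\mathbf E\sum_jh_j\log\frac1{h^y_{t,j}}-\mathbf E\sum_jh_j\log\frac1{p_j}.$$

Let $j_0=j_0(x)$ be the label chosen by $h_0$. The first sum is at least

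$$h_{j_0}(1-h^y_{t,j_0})\ge(1-h^y_{t,j_0})-(1-h_{j_0}),$$

so its mean is at least $\mathrm{churn}(h_t^y,h_0)-\rho$. For the second sum, $p_{j_0}\ge n^{-\rho}$ by the weighted AM–GM inequality, and $p_j\ge\rho/n$ for all $j$. Its mean is thus at most $\rho\log n+\rho\log(n/\rho)$. Combining these bounds,

$$g_t(y)\ge\mathrm{churn}(h_t^y,h_0)+R+3\varepsilon_t\|y\|_\infty .$$

In particular, $\|f_t\|\le g_t/4$. The first two derivatives of $g_t$ and $\langle s,f_t\rangle$ are continuous and bounded, so (A4) also holds.

**(A2).** Move $y$ along a line, and let $\vartheta_j(x)$ be the derivative of the $j$-th logit. Write $\bar\vartheta$ and $\mathrm{Var}(\vartheta)$ for the mean and variance under $h_t^y(x)$. Then

$$(h^y_{t,j})''=h^y_{t,j}\big[(\vartheta_j-\bar\vartheta)^2-\mathrm{Var}(\vartheta)\big],\qquad\Omega_t''=\mathbf E\,\mathrm{Var}(\vartheta).$$

Thus $F=\langle s,f_t\rangle$ satisfies $|F''|\le\Omega_t''/4\le g_t''/4$. Since also $|F|\le g_t/4$, the expression (12) is nonnegative at $\theta=1$.

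**(A3).** Let $\delta=\varepsilon_t-\varepsilon_{t+1}$. Then $\mathbf E\|\widehat\eta_t-\widehat\eta_{t+1}\|_1\le3\delta$. Log-sum-exp is 1-Lipschitz in $\ell_\infty$, and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence

$$|\Omega_t(y)-\Omega_{t+1}(y)|\le3\delta\|y\|_\infty,\qquad\|f_t(y)-f_{t+1}(y)\|\le\tfrac34\delta\|y\|_\infty .$$

Because the targets are nested, $\sigma_t(y)-\sigma_{t+1}(y)\ge4\delta\,\mathbf E\|\zeta-y\|_\infty\ge4\delta\|y\|_\infty$. So $g_t-g_{t+1}\ge\delta\|y\|_\infty$, which proves (A3).

**Conclusion.** Theorem 1 now applies. Balance gives $\widehat C_t[h_t]\in\mathcal K_t^+$, so $C[h_t]$ is within $5\varepsilon_t$ of $\mathcal K_t$.

The set $\mathcal K_1^+$ lies in the $\ell_1$ ball of radius 9, so $\gamma_1\le g_1(0)\le12R$. Finally, $h_t-h_0=8z_t$ and $\|z_1\|\le\frac12\int g_1\,d\nu_1\le\gamma_1$. The lifetime churn is therefore at most $4(1+2c_0^{\,d})\gamma_1\le c^{\,d}R$. ∎

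### A.5 Proof of Theorem 3

By (1), $\min_{h\in\mathcal H_\rho}\Psi(C[h])=L^*$. The function $\Psi$ is $(1+B)G$-Lipschitz, so

$$L^*\le\ell_t\le L^*+2(1+B)G\varepsilon_t .$$

The levels $\ell_t$ are nonincreasing. The sets (2) are therefore closed, convex and nested, and they contain the confusion matrix of an optimal classifier. Theorem 2 gives the churn bound. It also places $C[h_t]$ within $5\varepsilon_t$ of $\mathcal K_t$, and the Lipschitz property gives the remaining bounds. ∎

### A.6 Proof of Theorem 4

The constructions adapt the standard halving and hypercube arguments for online chasing (see [11]). Labels are $\{0,1\}$, and we identify a classifier with its probability of predicting 1. In each part we bound the expected churn on a random input, which bounds the worst case.

**(a)** Let $\mu$ be uniform on $[0,1]$ and $h_0=0$. Minimize the false negative mass subject to coverage at most $\rho$. Put $\ell=\lfloor\log_2(1/\rho)\rfloor$ and $\delta=\rho/(80\Gamma)$. Let $I_0=[0,1]$, and let $I_k$ be the left or right half of $I_{k-1}$ with equal probability. Define

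$$\mathbf P(Y=1\mid x)=\sum_{k=1}^\ell\delta^k\,\mathbf 1(x\in I_k).$$

The $t$-th estimate keeps the first $t$ terms, and $\varepsilon_t=4\delta^{t+1}$ is a valid error bound. An optimal classifier places mass $\rho$ inside $I_\ell$.

Write $h(I)=\int_Ih\,d\mu$. Accuracy gives

$$h_t(I_0)\le\rho+\Gamma\varepsilon_t\le1.1\rho,\qquad\sum_{k=1}^\ell\delta^k\big(\rho-h_t(I_k)\big)\le\Gamma\varepsilon_t .$$

For $t\le\ell$, the terms with $k\ne t$ sum to at least $-\Gamma\varepsilon_t$. Hence $h_t(I_t)\ge\rho-8\Gamma\delta=0.9\rho$. The classifier $h_{t-1}$ is chosen before $I_t$ is revealed, so $\mathbf E\,h_{t-1}(I_t)\le0.55\rho$. Each of the first $\ell$ launches therefore has expected churn at least $0.35\rho$.

**(b)** Let $X$ be uniform on $\{\pm1\}^M$, and let $A$ be uniform on $[M]$ and independent of $X$. Put $\theta=1/(3\sqrt M)$ and $\delta=\theta/(2M\Gamma)$. Draw independent uniform signs $s_1,\dots,s_M$, and set

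$$\mathbf P(Y=1\mid X=x,A=a)=\tfrac12(1+\delta^as_ax_a).$$

Take $\psi=0$ and impose the linear constraints $C_{(1,a),1}-C_{(0,a),1}\ge\delta^a\theta/M$ for $a\in[M]$. They say that $s_a\mathbf E[X_ah(X)]\ge\theta$.

The classifier $h(x)=\frac12\big(1+\mathrm{sign}\sum_as_ax_a\big)$ is feasible. Indeed, by symmetry and Khintchine's inequality,

$$s_a\mathbf E[X_ah(X)]=\frac1{2M}\,\mathbf E\Big|\sum_bX_b\Big|\ge\frac1{2\sqrt{2M}}\ge\theta .$$

The $t$-th estimate replaces $s_a$ by 0 for $a>t$, and $\varepsilon_t=\delta^{t+1}$ is a valid error bound. Accuracy gives $s_t\mathbf E[X_th_t(X)]\ge\theta/2$ for $t\le M$. The classifier $h_{t-1}$ is independent of $s_t$, so $s_t\mathbf E[X_th_{t-1}(X)]$ has mean zero. Each of the first $M$ launches therefore has expected churn at least $\theta/2$, for a total of $\sqrt M/6$. ∎
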